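# On the Trade-off Between Computation and Regret for Loss Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much computation is needed to compete, on every individual sequence of length $n$, with the best (possibly randomized) output map of a given machine with $\gamma$ states. The loss is bounded and depends on the current action and on $\nu$ earlier ones. Both $\nu\ge1$ and the finite action space are fixed. Known schemes for general losses of this kind take time exponential in $\gamma$. For every integer $1\le r\le\gamma$, we construct a strategy with running time $(n\gamma^r)^{O(1)}$ and expected regret

$$O\Big(\sqrt{n\,\gamma\,(\gamma/r)^{(\nu-1)/2}\,\ln(n\gamma)}\Big),$$

whatever the size of the observation alphabet. For $\nu=1$, polynomial time thus achieves the worst-case minimax regret up to a logarithmic factor, although the off-line problem is NP-hard. For $\nu\ge2$, we prove a converse under the conjectured hardness of refuting random parity equations. It shows that for some machine and loss with $3\gamma$ observation symbols, and for $n$ and $r$ powers of $\gamma$, no point of the trade-off can be improved by a power of $\gamma$, apart from the trivial bound $n$. If the observation alphabet is fixed, regret $O(\sqrt{n\gamma})$ is attained with constant work per observation. The main tool is an on-line forecaster for rank-one tensors of any order, including odd orders.

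*Index Terms:* Sequential decision, loss functions with memory, finite-state machines, computational complexity, tensor prediction, refutation.

## 1 Introduction

In a *sequential decision problem with memory*, an action $b_t\in B$ is selected after seeing observations $x^{t-1}=x_1\cdots x_{t-1}$ from an alphabet $A$. The total loss is

$$\mathcal L_b(x^n)=\sum_{t=1}^n\ell(b_{t-\nu},\ldots,b_t,x_t),\qquad 0\le\ell\le1,$$

where $\nu\ge1$ is the memory length and the actions before time 1 are fixed. The sets $A$ and $B$ are finite, of sizes $\alpha$ and $\beta$. The sequence $x^n$ is arbitrary, but does not depend on the decision maker's random choices.

A finite-state machine (FSM) is given, with a state set $S$ of size $\gamma\ge2$, an initial state $s_1$, and transitions $s_{t+1}=f(s_t,x_t)$. A *reference strategy* $g$ draws $b_t$ from a distribution $g(\cdot|s_t)$, independently at each time. Deterministic maps $S\to B$ are special cases. Writing $\bar{\mathcal L}$ for expected loss, the *regret* of an on-line strategy is

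$$\max_{x^n}\Big[\bar{\mathcal L}_b(x^n)-\min_g\bar{\mathcal L}_g(x^n)\Big].$$

Without memory, the problem separates across states. One small learner per state achieves regret $O(\sqrt{n\gamma})$ with constant work per observation (cf. [1]). The order $\sqrt{n\gamma}$ is unavoidable for $n\ge\gamma$, as one sees by predicting fair coin flips against a counter modulo $\gamma$. This separation is what makes large state models usable in prediction and compression.

Merhav, Ordentlich, Seroussi, and Weinberger [2] introduced general loss functions with memory, motivated by switching costs, inverse filtering, and prefetching. They showed that the states can no longer be treated separately, and that the best $g$ may be randomized. Their scheme weights all reference strategies exponentially and has regret $O(n^{2/3}(\ln\lambda)^{1/3})$ against $\lambda$ of them. Algorithms that rarely change experts later gave the optimal order $\sqrt{n\ln\lambda}$ [3, 4, 5].

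These results leave the computational question open. Even the deterministic maps number $\beta^\gamma$. An optimization oracle does not remove the difficulty, since finding the best map is NP-hard already for $\nu=1$ when $A$ is large (Section 5). Efficient schemes are known for losses that are additive over past actions [6], and for convex problems [7, 8]. But in prefetching, for example, the observations are addresses, the machine is large, and the loss is neither additive nor convex.

In this paper, we determine how regret depends on the available computation, subject to a standard hardness conjecture for the converse. Put

$$d_k(N,r)=r\,(N/r)^{k/2}=N\,(N/r)^{k/2-1}.\tag{1}$$

For fixed $\nu$ and $\beta$, our main result (Theorem 3) achieves regret

$$O\Big(\sqrt{n\,d_{\nu+1}(\gamma,r)\ln(n\gamma)}\Big)\quad\text{in time}\quad(n\gamma^r)^{O(1)}.$$

Theorem 5 and Corollary 2 give the conditional converse, for $\nu\ge2$ and an alphabet that grows with $\gamma$. In particular, the normalized regret becomes small after about $\gamma$ observations with unlimited computation. In polynomial time it becomes small after about $\gamma^{(\nu+1)/2}$ observations and, under the conjecture, not substantially sooner in the worst case. Dependence on one past action therefore costs at most a logarithmic factor in this length, while each further action costs a factor $\sqrt\gamma$.

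The construction has two parts. The first reduces an arbitrary loss with memory to forecasting entries of a rank-one tensor of order $\nu+1$. The forecaster need not change slowly, and its forecasts need not be consistent with any reference strategy. After making the problem convex, we use a distance penalty as in [9], a passage from convex memory to delayed feedback as in [8], and interleaving as in [10].

The second part is the forecaster. Order two was solved by Hazan, Kale, and Shalev-Shwartz [11] and by Christiano [12]. Flattening a tensor of order $k$ and side $N$ into a matrix extends their results, with $N^{\lceil k/2\rceil}$ in the role of (1). We obtain $N^{k/2}$ for odd $k$ as well, together with the full dependence on $r$.

The quantity (1) is familiar from the off-line refutation of parity equations, both random [13] and semirandom [14, 15]. From that literature we take the Cauchy–Schwarz step for odd orders (see [16]) and the separate treatment of frequent subwords [14]. Our matrices are variants of those of Wein, El Alaoui, and Moore [17] and of Hastings [18]. The conversion of a matrix martingale inequality into a forecaster follows Foster, Rakhlin, and Sridharan [19].

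The semirandom analyses prune or reweight their matrices with knowledge of the whole instance, which an on-line strategy lacks. Our main new step replaces this by a closed system of inequalities, evaluated at the competing tensor itself. It also preserves the square-root dependence on $n$ for odd orders.

Throughout, the next-state function is given. We do not optimize over it, as is done in the last section of [2]. The functions $f$ and $\ell$ are available as subroutines, and losses may be rounded to $O(\log n)$ bits at an $O(1)$ cost in regret. Implied constants, including those in exponents, may depend on $\nu$ and $\beta$.

Section 2 gives the reduction, and Section 3 constructs the forecaster. Section 4 derives the trade-off and a refinement for losses in which few actions interact at a time. Section 5 contains the converse.

## 2 On-line strategies from forecasts of products

Write $[N]=\{1,\ldots,N\}$. A *product* of order $k$ is a function on words $e=(e(1),\ldots,e(k))\in[N]^k$ of the form

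$$u(e)=\prod_{c=1}^k u_c(e(c)),\qquad u_c:[N]\to[-1,1].$$

In round $t$, a *forecaster* receives a word $e_t$, outputs a real number $p_t$, and then receives a label $y_t\in[-1,1]$. A deterministic forecaster has *bound $R$ for horizon $n$* if

$$\sum_t y_t\big(u(e_t)-p_t\big)\le R\tag{2}$$

for every product $u$ and every play of at most $n$ rounds. Words and labels may depend on the forecasts already made. The forecasts need not be bounded.

**General Approach.** Let $k=\nu+1$, identify $S$ with $[\gamma]$, and set $e_t=(s_{t-\nu},\ldots,s_t)$, where $s_t=s_1$ for $t\le0$. For $t>\nu$, the last $k$ actions of $g$ have distribution

$$\mu_t(a)=\prod_{c=1}^k g(a_c|e_t(c)),\qquad a\in B^k.\tag{3}$$

We use (3) as a definition also for $t\le\nu$. For each fixed $a$, it is a product evaluated at $e_t$, so it can be forecast. The difficulty is that forecasts for overlapping windows may disagree about the actions they share. We charge the forecaster for these disagreements, a charge that no reference strategy incurs.

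**The Strategy.** For $p\in\mathbb R^{B^k}$, let $\operatorname{pre}p$ and $\operatorname{suf}p$ be the vectors in $\mathbb R^{B^\nu}$ obtained by summing out the last and the first coordinate, respectively. The $\ell_1$ distance from $p$ to the probability simplex is

$$\operatorname{dist}(p)=\max\Big\{\|p\|_1-1,\ 1-\sum_a p(a)\Big\}.$$

A nearest distribution is the normalized positive part of $p$, or any distribution if that part is zero. The function $\operatorname{dist}$ is convex, and its subgradients have entries in $[-1,1]$.

Run two copies of a forecaster for each $a\in B^k$, one at odd times and one at even times. At time $t$, the active copies receive $e_t$ and return a vector $p_t\in\mathbb R^{B^k}$. Let $q_t$ be a distribution nearest to $p_t$.

The strategy maintains a random window $w_t$ with law $q_t$, and plays its last entry. Initially, $w_1$ is drawn from $q_1$. For $t\ge2$, the first $\nu$ entries of $w_t$ are drawn with law $\operatorname{pre}q_t$, maximally coupled to the last $\nu$ entries of $w_{t-1}$. The last entry is then drawn from the conditional law under $q_t$.

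To define the labels, let $\zeta_t$ be the entrywise sign of $\operatorname{pre}p_t-\operatorname{suf}p_{t-1}$, with $\zeta_1=\zeta_{n+1}=0$. Let $v_t$ be a subgradient of $\operatorname{dist}$ at $p_t$, and put

$$\xi_t(a)=\ell(a,x_t)+\frac\nu2\big[\zeta_t(a_1,\ldots,a_\nu)-\zeta_{t+1}(a_2,\ldots,a_k)\big]+k\,v_t(a).\tag{4}$$

Then $|\xi_t(a)|\le2k$. The copy that produced $p_t(a)$ receives the label $-\xi_t(a)/(2k)$. This label is known at time $t+1$, before that copy is needed again.

**Theorem 1** *If the forecaster has bound $R$ for horizon $n$ on the state windows of the machine, then the regret of this strategy is at most $4k\beta^kR+2\nu$.*

*Proof:* Fix $x^n$. The vectors $p_t$ and $q_t$ are then deterministic. Say that a *break* occurs at time $t\ge2$ if the two coupled strings differ. Its probability is $\frac12\|\operatorname{pre}q_t-\operatorname{suf}q_{t-1}\|_1$.

If $t>\nu$ and there is no break at times $t-\nu+1,\ldots,t$, then $w_t=(b_{t-\nu},\ldots,b_t)$. Each break thus affects at most $\nu$ losses, so $\bar{\mathcal L}_b(x^n)\le\nu+F_0(q)$, where

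$$F_0(q)=\sum_{t=1}^n\sum_a q_t(a)\ell(a,x_t)+\frac\nu2\sum_{t=2}^n\|\operatorname{pre}q_t-\operatorname{suf}q_{t-1}\|_1 .$$

The function $F_0$ is $k$-Lipschitz in each argument, in the $\ell_1$ norm. Hence

$$F_0(q)\le F(p)\triangleq F_0(p)+k\sum_t\operatorname{dist}(p_t).$$

For any $g$, the vectors (3) are distributions and satisfy $\operatorname{pre}\mu_t=\operatorname{suf}\mu_{t-1}$. Therefore $F(\mu)\le\bar{\mathcal L}_g(x^n)+\nu$. Finally, $F$ is convex and (4) is a subgradient of $F$ at $p$. Consequently,

$$F(p)-F(\mu)\le\sum_a\sum_t\xi_t(a)\big(p_t(a)-\mu_t(a)\big)\le2k\cdot2\beta^kR,$$

by (2) applied to each of the $2\beta^k$ copies. $\square$

For a small observation alphabet, an elementary forecaster suffices.

**Corollary 1** *Let $J=\gamma\alpha^\nu+\nu$. Regret at most $4k\beta^k\sqrt{nJ}+2\nu$ is attainable with $O(J)$ stored numbers and $O(1)$ arithmetic operations and table accesses per observation.*

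*Proof:* For $t>\nu$, the word $e_t$ is determined by $s_{t-\nu}$ and $\nu$ observations. Assign a table entry to each such combination, and one to each $t\le\nu$. Forecast $\eta$ times the sum of the earlier labels at the current entry.

Consider an entry with word $e$ and final label sum $Y$. Its contribution to the left-hand side of (2) is

$$u(e)Y-\frac\eta2\Big(Y^2-\sum y_t^2\Big)\le\frac1{2\eta}+\frac\eta2\sum y_t^2,$$

where the sums are over the rounds at that entry. Taking $\eta=\sqrt{J/n}$ gives $R=\sqrt{nJ}$. $\square$

## 3 On-line forecasters for products of any order

When $\alpha$ is comparable to $\gamma$, the table in Corollary 1 has about $\gamma^k$ entries. The next theorem replaces this number, in the bound, by $d_k(\gamma,r)$ times a logarithm.

**Theorem 2** *For every $k\ge2$ there is a constant $C_k$ with the following property. For all integers $N\ge2$, $1\le r\le N$, and $n\ge1$, there is a deterministic forecaster for products of order $k$ that runs in time $(nN^r)^{C_k}$ and has, for horizon $n$, the bound*

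$$R=C_k\sqrt{n\,d_k(N,r)\ln(nN)}.$$

**General Approach.** The forecaster bets against the labels being fair coin flips. Either the bets win at least $n$, in which case (2) is immediate, or the labels satisfy a list of matrix inequalities. We choose the list so that it rules out a large correlation with any product.

For the first lemma, consider finitely many sequences $G_1,\ldots,G_n$ of real matrices. Each sequence has a fixed matrix size and its own parameter $\eta>0$. Each $G_t$ is determined by $e_1,\ldots,e_t$ and $y_1,\ldots,y_{t-1}$. Let $D$ be the sum, over the sequences, of the numbers of rows and columns, and let $\Lambda=\ln((n+1)D)$.

**Lemma 1** *There is a forecaster for which $\sum_t y_tp_t\ge-1$ on every play. Moreover, if $\sum_t y_tp_t<n$, then every sequence satisfies*

$$\sum_t y_t\langle\Phi,G_t\Psi\rangle\le\frac\Lambda\eta+\frac\eta4\sum_t\Big(\|G_t\Psi\|^2+\|G_t^T\Phi\|^2\Big)\tag{5}$$

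*simultaneously for all unit vectors $\Phi,\Psi$.*

*Proof:* We use the following consequence of Lieb's concavity theorem [20, Corollary 3.3 and Lemma 4.3]. For symmetric matrices $X$ and $H$,

$$\tfrac12\operatorname{tr}e^{X+H-H^2/2}+\tfrac12\operatorname{tr}e^{X-H-H^2/2}\le\operatorname{tr}e^X.\tag{6}$$

For each sequence let $H_t=\begin{pmatrix}0&G_t\\G_t^T&0\end{pmatrix}$, and define

$$K_t=\frac1D\sum_{\text{sequences}}\operatorname{tr}\exp\Big(\sum_{s\le t}\big(\eta y_sH_s-\tfrac12\eta^2H_s^2\big)\Big),\qquad K_0=1.$$

Before $y_t$ arrives, $K_t$ is a known convex function $K_t(y)$ of that label. Forecast

$$p_t=\tfrac12\big[K_t(1)-K_t(-1)\big].$$

Convexity and (6) give $K_t\le K_{t-1}+y_tp_t$, and thus $0\le K_n\le1+\sum_t y_tp_t$. This proves the first claim.

If $\sum_t y_tp_t<n$, then $K_n<n+1$. Every eigenvalue of every matrix exponentiated in $K_n$ is then at most $\Lambda$. Evaluate its quadratic form at the vector $(\Phi,\Psi)$, whose squared norm is 2, and divide by $2\eta$. The result is (5). $\square$

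The second lemma represents products as matrix elements. Let the coordinates of a word be divided into two sets $U$ and $W$, possibly empty. Let coordinate $c$ have alphabet $[N_c]$, and put $\rho_c=N_c/r$.

**Lemma 2** *There are explicit matrices $E(e)$, with at most $\prod_cN_c^r$ rows and at most as many columns, that have the following property. For every product $u$ with $\pm1$-valued factors, there are unit vectors $\Phi,\Psi$ such that $\langle\Phi,E(e)\Psi\rangle=u(e)$ for all $e$, and every finite sum $O=\sum_s y_sE(e_s)$ satisfies*

$$\|O\Psi\|^2\le\sum_{\tau\subseteq U}\Big(\prod_{c\in\tau}\rho_c\Big)\sum_C\Big(\sum_{s\in C}y_su(e_s)\Big)^2.\tag{7}$$

*Here $C$ ranges over the classes of indices whose words agree on $\tau$. The same bound holds for $\|O^T\Phi\|^2$, with $W$ in place of $U$. In particular,*

$$\|E(e)\Psi\|^2\le\prod_{c\in U}(1+\rho_c),\qquad\|E(e)^T\Phi\|^2\le\prod_{c\in W}(1+\rho_c).\tag{8}$$

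*Proof:* Fix a coordinate $c$. Let $I_{j,i}:(\mathbb R^{N_c})^{\otimes(r-1)}\to(\mathbb R^{N_c})^{\otimes r}$ insert the $i$-th basis vector in position $j$, and set

$$A_{c,i}=\frac{\sqrt{N_c}}r\sum_{j=1}^rI_{j,i}.$$

With $v=u_c/\sqrt{N_c}$, define the unit vectors $\phi_c=v^{\otimes r}$ and $\psi_c=v^{\otimes(r-1)}$. We have $I_{j,i}^T\phi_c=v_i\psi_c$. Also, $\langle I_{j,i}\psi_c,I_{j',i'}\psi_c\rangle$ equals $\mathbf 1\{i=i'\}$ if $j=j'$, and $v_iv_{i'}$ otherwise. Hence

$$A_{c,i}^T\phi_c=u_c(i)\psi_c,\qquad\langle A_{c,i}\psi_c,A_{c,i'}\psi_c\rangle=u_c(i)u_c(i')\Big(\rho_c\mathbf 1\{i=i'\}+1-\frac1r\Big).$$

Now let

$$E(e)=\bigotimes_{c\in U}A_{c,e(c)}\otimes\bigotimes_{c\in W}A_{c,e(c)}^T,\qquad\Phi=\bigotimes_{c\in U}\phi_c\otimes\bigotimes_{c\in W}\psi_c,\qquad\Psi=\bigotimes_{c\in U}\psi_c\otimes\bigotimes_{c\in W}\phi_c .$$

Then $\langle\Phi,E(e)\Psi\rangle=u(e)$, and

$$\langle E(e)\Psi,E(e')\Psi\rangle=u(e)u(e')\prod_{c\in U}\Big(\rho_c\mathbf 1\{e(c)=e'(c)\}+1-\frac1r\Big).$$

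Expanding this product shows that $\|O\Psi\|^2$ equals the right-hand side of (7) with the term for $\tau$ multiplied by $(1-1/r)^{|U\setminus\tau|}\le1$. The statement for $O^T\Phi$ is symmetric. $\square$

*Proof of Theorem 2:* Put $\rho=N/r\ge1$. If $n<d_k(N,r)$, the forecast $p_t=0$ suffices. We therefore assume $n\ge r\rho^{k/2}\ge N$. A shorter play can be extended to $n$ rounds with zero labels. Since (2) is affine in each value $u_c(i)$, it is enough to consider $\pm1$-valued factors.

We apply Lemma 1 to sequences specified below, none of which depends on $u$. They will satisfy $D\le(nN^r)^{O(1)}$, so that

$$\Lambda=O(r\ln(nN)).\tag{9}$$

Constants in this proof depend only on $k$. If $\sum_t y_tp_t\ge n$, the left-hand side of (2) is at most zero. Otherwise (5) holds and $\sum_t y_tp_t\ge-1$. Fix $u$ and write $z_t=y_tu(e_t)$. It remains to deduce from (5) that

$$\sum_tz_t=O\Big(\sqrt{nr\rho^{k/2}\ln(nN)}\Big).\tag{10}$$

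**Even Order.** Let $k=2h$. Apply Lemma 2 with $|U|=|W|=h$, and use the single sequence $G_t=E(e_t)$ with $\eta=\sqrt{2\Lambda/(n(2\rho)^h)}$. By (5) and (8),

$$\sum_tz_t\le\frac\Lambda\eta+\frac\eta2\,n(2\rho)^h=\sqrt{2\Lambda n(2\rho)^h}.\tag{11}$$

Together with (9), this gives (10).

**Odd Order: Heavy Rounds.** Let $k=2h+1$. Call one coordinate the *pivot*, and split the set $P$ of the remaining coordinates into sets $U$ and $W$ of size $h$.

For $\sigma\subseteq P$ with $1\le|\sigma|\le h$, the *$\sigma$-key* of a word is its restriction to $\sigma$ and the pivot. Round $t$ is *$\sigma$-heavy* if its $\sigma$-key occurs more than $n/(r\rho^{|\sigma|})$ times among $e_1,\ldots,e_t$. A round that is heavy for some $\sigma$ is assigned to the first such $\sigma$ in a fixed order. All other rounds are *light*.

At most $N_\sigma=\lfloor r\rho^{|\sigma|}\rfloor\le N^h$ different $\sigma$-keys ever become heavy. Number them as they do. In a round assigned to $\sigma$, replace the key by its number, regarded as one new coordinate with alphabet $[N_\sigma]$. The value $u(e_t)$ is still a product with $\pm1$-valued factors in the shortened word. The new factor is known only in hindsight, which is harmless because (5) holds for all unit vectors.

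Apply Lemma 2 to the shortened words. Put the new coordinate and $h-|\sigma|$ old ones on one side, and the other $h$ old ones on the other side. Both products in (8) are at most $(2\rho)^h$. For each $\sigma$, include the sequence that equals the resulting matrix on rounds assigned to $\sigma$ and is zero elsewhere, with $\eta$ as in (11). There are fewer than $4^h$ such sequences, so

$$\sum_{t\text{ heavy}}z_t\le4^h\sqrt{2\Lambda n(2\rho)^h}.\tag{12}$$

**Odd Order: Light Rounds.** For each pivot value, divide its light rounds, in order of arrival, into *batches* of $\lceil n/N\rceil$ rounds. The last batch may be shorter. There are at most $2N$ batches in all.

For any $\sigma\subseteq P$, a *$\sigma$-cell* is a maximal set of rounds in one batch whose words agree on $\sigma$. In particular, the $\emptyset$-cells are the batches. Every $\sigma$-cell has size at most

$$\frac{2n}{r\rho^{\chi(\sigma)}},\qquad\chi(\sigma)\triangleq\min\{\max\{|\sigma|,1\},h\}.\tag{13}$$

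For $\sigma=\emptyset$, this follows from $n\ge N$. Otherwise it follows from lightness, applied to a subset of $\sigma$ of size $\chi(\sigma)$.

The *$\sigma$-rank* of a light round is its position, in time order, within its $\sigma$-cell. For an array $j=(j_\sigma)_{\sigma\subseteq P}$ with entries in $\{0,\ldots,n\}$, let $T_j$ be the set of light rounds whose $\sigma$-rank is at most $j_\sigma$ for every $\sigma$. Whether $t\in T_j$ is known when $e_t$ arrives. Define

$$Q_\sigma(j)=\sum_{\sigma\text{-cells }C}\Big(\sum_{t\in C\cap T_j}z_t\Big)^2,\qquad Z=\max_{\sigma,j}\frac{Q_\sigma(j)}{n\rho^{\omega(\sigma)}},$$

where $\omega(\emptyset)=h-\frac12$, and $\omega(\sigma)=\max\{h-|\sigma|,0\}$ for $\sigma\ne\emptyset$. The Cauchy–Schwarz inequality over the batches gives

$$\Big(\sum_{t\text{ light}}z_t\Big)^2\le2N\,Q_\emptyset(n,\ldots,n)\le2nr\rho^{k/2}Z.\tag{14}$$

We shall bound $Z$ in terms of itself.

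Fix $\sigma$ and $j$. For $t\in T_j$, let $\Pi_t$ be the set of earlier rounds that lie in $T_j$ and in the $\sigma$-cell of $t$. Then

$$Q_\sigma(j)\le n+2\sum_{t\in T_j}z_t\sum_{s\in\Pi_t}z_s.\tag{15}$$

Apply Lemma 2 to the words restricted to $P\setminus\sigma$, with sides $U\setminus\sigma$ and $W\setminus\sigma$. Let $E_t$ be the matrix for round $t$, and let $\Phi,\Psi$ be the vectors for the corresponding factors of $u$. For each pair $(\sigma,j)$, include the sequence

$$G_t=\mathbf 1\{t\in T_j\}\,E_t\otimes O_t^T,\qquad O_t=\sum_{s\in\Pi_t}y_sE_s,\qquad\eta=\frac r{4^{h+1}n\rho^{\omega(\sigma)}}.\tag{16}$$

The matrix $G_t$ is known before $y_t$. There are $4^h(n+1)^{4^h}$ such sequences, each with at most $N^{4hr}$ rows and at most as many columns. This completes the list and verifies the bound on $D$.

Within a $\sigma$-cell, the factors of $u$ at the pivot and at $\sigma$ contribute a constant sign. Therefore, for $t\in T_j$,

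$$y_t\big\langle\Phi\otimes\Psi,\ G_t(\Psi\otimes\Phi)\big\rangle=z_t\sum_{s\in\Pi_t}z_s.\tag{17}$$

For the same reason, (7) and (8) yield

$$\|G_t(\Psi\otimes\Phi)\|^2=\|E_t\Psi\|^2\,\|O_t^T\Phi\|^2\le(2\rho)^{|U\setminus\sigma|}\sum_{\tau\subseteq W\setminus\sigma}\rho^{|\tau|}\sum_{(\sigma\cup\tau)\text{-cells }C}\Big(\sum_{s\in C\cap\Pi_t}z_s\Big)^2.\tag{18}$$

Consider the rounds $t\in T_j$ with a given $\sigma$-rank $i$. They lie in distinct $\sigma$-cells. For each of them, $\Pi_t$ is the intersection of its $\sigma$-cell with $T_{j'}$, where $j'$ is $j$ with $j_\sigma$ replaced by $i-1$. Since $(\sigma\cup\tau)$-cells refine $\sigma$-cells, the sums over $C$ in (18), added over these rounds, total at most

$$Q_{\sigma\cup\tau}(j')\le Zn\rho^{\omega(\sigma\cup\tau)}.$$

The number of possible ranks is bounded by (13). Hence

$$\sum_t\|G_t(\Psi\otimes\Phi)\|^2\le\frac{2^{h+1}n^2Z}r\sum_{\tau\subseteq W\setminus\sigma}\rho^{\,|U\setminus\sigma|+|\tau|+\omega(\sigma\cup\tau)-\chi(\sigma)}.\tag{19}$$

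Every exponent in (19) is at most $2\omega(\sigma)$. There are three cases.

a. If $\sigma=\emptyset$, then $|\tau|+\omega(\tau)\le h$ and $\chi(\sigma)=1$. The exponent is at most $2h-1$.

b. Let $1\le|\sigma|\le h$, so that $\chi(\sigma)=|\sigma|$. If $\omega(\sigma\cup\tau)=0$, use $|U\setminus\sigma|+|\tau|\le2h-|\sigma|$. Otherwise, use $|\tau|+\omega(\sigma\cup\tau)=h-|\sigma|$ and $|U\setminus\sigma|\le h$. In both cases the exponent is at most $2h-2|\sigma|$.

c. If $|\sigma|>h$, then $\omega(\sigma\cup\tau)=0$ and $|U\setminus\sigma|+|\tau|<h=\chi(\sigma)$. The exponent is negative.

Exchanging $U$ and $W$ gives the same estimate for $G_t^T(\Phi\otimes\Psi)$. As there are at most $2^h$ sets $\tau$,

$$\sum_t\Big(\|G_t(\Psi\otimes\Phi)\|^2+\|G_t^T(\Phi\otimes\Psi)\|^2\Big)\le\frac{4^{h+1}n^2\rho^{2\omega(\sigma)}Z}r.$$

Combining this with (5) and (15)–(17), we obtain

$$\frac{Q_\sigma(j)}{n\rho^{\omega(\sigma)}}\le1+\frac{2\cdot4^{h+1}\Lambda}r+\frac Z2 .$$

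Maximizing over $(\sigma,j)$ gives $Z\le2+4^{h+2}\Lambda/r=O(\ln(nN))$. Equations (12) and (14) now imply (10).

**Running Time.** Since $\|A_{c,i}\|\le\sqrt{N_c}$, each matrix exponentiated in Lemma 1 has norm polynomial in $nN$. Its dimension is at most $D$. A truncated Taylor series therefore computes $p_t$ to within $1/n$ in time $(nN^r)^{O(1)}$. Using these approximations adds at most 1 to the left-hand side of (2). $\square$

**Discussion.** The proof also has an off-line consequence. Suppose that the labels are independent fair signs, while each word is arbitrary and may depend on earlier labels. By (6), $\mathbb E K_n\le1$, so $K_n\le n$ with probability at least $1-1/n$. In that event, computing $K_n$ certifies (10) for all products. Thus correlation at most $\epsilon n$ can be certified in time $(nN^r)^{O(1)}$ once $n\ge C_k^2\,d_k(N,r)\ln(nN)/\epsilon^2$. For odd $k$, the semirandom analysis of [15] has $\epsilon^{-4}$ in place of $\epsilon^{-2}$, and takes the words to be fixed in advance.

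## 4 On-line strategies for FSM reference classes

We can now state the main result.

**Theorem 3** *Fix $\nu\ge1$ and $\beta$. For every given FSM with $\gamma$ states, every loss with memory $\nu$ and values in $[0,1]$, and every integer $1\le r\le\gamma$, there is an on-line strategy with the following properties. For every $n$, its first $n$ actions are computed in time $(n\gamma^r)^{O(1)}$, and for every $x^n$,*

$$\frac1n\Big(\bar{\mathcal L}_b(x^n)-\min_g\bar{\mathcal L}_g(x^n)\Big)=O\left(\sqrt{\frac{\gamma\,(\gamma/r)^{(\nu-1)/2}\ln(n\gamma)}n}\right).$$

*The constants do not depend on the observation alphabet.*

*Proof:* For a known horizon, combine Theorems 1 and 2 with $k=\nu+1$ and $N=\gamma$. The resulting regret bound also holds for every shorter sequence, since (2) does and the horizon affects the actions only through the forecaster.

For an unknown horizon, restart on consecutive segments of lengths $1,2,4,\ldots$. The proof of Theorem 1 allows any initial state, and its term $2\nu$ covers any discrepancy in the actions preceding a segment. Compare with the same $g$ on every segment, and sum the geometrically growing bounds. $\square$

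**Losses of Low Order.** A long memory need not involve many actions at once. Say that $\ell$ has *order $k$*, where $2\le k\le\nu+1$, if it is given in the form

$$\ell(a,x)=\sum_{I\subseteq[\nu+1],\ |I|=k}\ell_I(a_I,x),\qquad|\ell_I|\le1.$$

The inverse filtering loss of [2], extended to $(x_t-\sum_{i=0}^\nu h_ib_{t-i})^2$ on finite alphabets and suitably scaled, has order two for every filter length. The next theorem shows that the order controls how many observations are needed, although the resulting bound has a weaker dependence on $n$.

**Theorem 4** *In the setting of Theorem 3, let the loss have order $k$, and let $n$ be known. Put $H=d_k(\gamma,r)\ln(n\gamma)$. Normalized regret $O((H/n)^{1/3})$ is attainable in time $(n\gamma^r)^{O(1)}$.*

*Proof:* We may assume $n\ge H$. Let $\mathcal K$ be the set of tables $\pi\in\mathbb R^{S^k\times B^k}$ for which there exist distributions $q_e$ on $B^{\nu+1}$, indexed by $e\in S^{\nu+1}$, such that:

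a. $\operatorname{suf}q_e=\operatorname{pre}q_{e'}$ whenever the last $\nu$ states of $e$ are the first $\nu$ states of $e'$;

b. the marginal of $q_e$ on each set $I$ of size $k$ is $\pi(e_I,\cdot)$.

These are linear constraints of size polynomial in $\gamma$. For every $g$, the table $\pi^g(d,a)=\prod_cg(a_c|d(c))$ belongs to $\mathcal K$.

Divide time into $J=\lceil n/M\rceil$ blocks of length at most $M$. For each $a\in B^k$, run one forecaster from Theorem 2, of order $k$ and horizon $J$. Before block $j$, let $p_j(d,a)$ be the forecast that copy $a$ would make if its next word were $d$. Use linear programming to find a table $\pi_j\in\mathcal K$ nearest to $p_j$ in the maximum norm, together with its distributions $q_e$.

Restart the sampler of Section 2, and use $q_t=q_{e_t}$ during the block. By property (a), there are no breaks within the block. By property (b), the conditional expected loss of the block is at most $\nu+M\langle c_j,\pi_j\rangle$, where

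$$\langle c_j,\pi\rangle=\frac1M\sum_{t\in\text{block }j}\ \sum_I\sum_{a\in B^k}\ell_I(a,x_t)\,\pi((e_t)_I,a).$$

Here $\|c_j\|_1\le L\triangleq2^{\nu+1}\beta^k$. Also, $M\sum_j\langle c_j,\pi^g\rangle\le\bar{\mathcal L}_g(x^n)+\nu$.

After the block, compute a subgradient $\xi_j$ at $p_j$ of the convex function

$$F_j(p)=\langle c_j,p\rangle+L\min_{\pi\in\mathcal K}\|p-\pi\|_\infty .$$

The dual linear program provides one, and $\|\xi_j\|_1\le2L$. We have

$$\langle c_j,\pi_j-\pi^g\rangle\le F_j(p_j)-F_j(\pi^g)\le\langle\xi_j,p_j-\pi^g\rangle.$$

Select a pair $(d,a)$ with probability $|\xi_j(d,a)|/(2L)$, and no pair with the remaining probability. If a pair is selected, give copy $a$ one round with word $d$ and label $-\operatorname{sign}\xi_j(d,a)$. The conditional expected contribution to the sums (2), with comparators $\pi^g(\cdot,a)$, is $\langle\xi_j,p_j-\pi^g\rangle/(2L)$.

By Theorem 2, the regret is therefore at most

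$$\nu(J+1)+2L\beta^kC_kM\sqrt{JH}.$$

Take $M=\lceil(n/H)^{1/3}\rceil$. $\square$

## 5 A converse for computationally limited strategies

We show that a substantially better strategy would give a better algorithm for random parity equations. Refutation was used to prove lower bounds for unrestricted predictors in [21], and was connected with tensor prediction in [22].

A *$k$-XOR instance* consists of $m$ words $e_1,\ldots,e_m\in[N]^k$, each with distinct entries, and signs $v_1,\ldots,v_m$. Its *value* is

$$\max_{g:[N]\to\{\pm1\}}\ \frac1m\sum_{j=1}^m v_j\prod_{c=1}^kg(e_j(c)).$$

In a *random instance*, all words and signs are independent and uniform. A *test* is a randomized algorithm that accepts every instance of value at least $1/2$ with probability at least $2/3$, and accepts a random instance with probability at most $1/3$.

**The Parity Problem.** Let $\nu=k-1$, $B=\{\pm1\}$, $S=[N]$, and $A=[N]\times\{-1,0,1\}$, so that $\gamma=N$. Define

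$$f(s,(i,y))=i,\qquad\ell(a,(i,y))=\frac12\Big(1-y\prod_{c=1}^ka_c\Big).\tag{20}$$

The *frame* with word $e$ and label $y$ is the observation string

$$(e(1),0),\ \ldots,\ (e(k),0),\ (1,y).$$

Its first $k$ losses equal $1/2$. The last is $(1-y\varpi)/2$, where $\varpi$ is the product of the last $k$ actions of the frame. These actions are taken at states $e(1),\ldots,e(k)$, before $y$ is revealed. Minimizing the loss over $g$ on a string of frames thus computes the value of an instance. This is NP-hard already for $k=2$, where it includes the maximum cut problem.

The following reduction needs no hardness assumption.

**Theorem 5** *Let $m\ge400$ and $n\ge(k+1)m$. Suppose that a strategy for the problem (20) has regret*

$$R\le\frac1{204}\sqrt{\frac{nm}{k+1}}$$

*at horizon $n$. Then seven runs of the strategy, with overhead polynomial in $nN$, yield a test for $k$-XOR with $N$ variables and $m$ equations.*

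*Proof:* Let $T=\lfloor n/((k+1)m)\rfloor$ and $\delta=1/(9\sqrt T)$. Since $T\ge n/(2(k+1)m)$, the hypothesis implies $R\le\delta Tm/16$.

Given an instance, present $T$ frames with word $e_j$, for $j=1,\ldots,m$ in turn. Their labels are independent signs with mean $\delta v_j$. Pad the sequence to length $n$ with $(1,0)$. Let $X_j\in[-1,1]$ be the average of $v_j\varpi$ over the frames of equation $j$, and let $X=\frac1m\sum_jX_j$. Accept if $X\ge1/4$ in at least one of seven independent runs.

Suppose that the value is at least $1/2$. Each label is independent of the actions that precede it, so the strategy's expected loss is $(n-\delta Tm\,\mathbb EX)/2$. An optimal assignment, used as a reference strategy, has expected loss at most $(n-\delta Tm/2)/2$. Thus

$$\mathbb EX\ge\frac12-\frac{2R}{\delta Tm}\ge\frac38 .$$

Since $X\le1$, we get $\Pr\{X\ge1/4\}\ge1/6$. The acceptance probability is at least $1-(5/6)^7>2/3$.

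Now let the instance be random, and consider one run. Condition on all the words, on the strategy's random bits, and on the signs and labels of the equations before $j$. The sign $v_j$ is still uniform. In each frame of equation $j$, the product $\varpi$ is a function of the $i<T$ earlier labels of that equation. Let $P_\pm$ be their laws given $v_j=\pm1$, and let $P_0$ be the uniform law. The conditional expectation of $v_j\varpi$ is at most

$$\tfrac12\|P_+-P_-\|_1\le\|P_+-P_0\|_1\le\sqrt{(1+\delta^2)^i-1}\le\sqrt{e^{1/81}-1}<\frac18,$$

where the second inequality is Cauchy–Schwarz.

Each $X_j$ therefore has conditional mean at most $1/8$. The Azuma–Hoeffding inequality gives $\Pr\{X\ge1/4\}\le e^{-m/128}$. The acceptance probability is at most $7e^{-m/128}<1/3$. $\square$

For $k\ge3$ and rational $0\le\theta<1$, put $c^*=1+(1-\theta)(k/2-1)$.

**Hypothesis $\mathrm X(k,\theta)$.** *If $m(N)\le N^c$ for some $c<c^*$, then no algorithm with running time $N^{O(N^\theta)}$ is a test for $k$-XOR with $m(N)$ equations for all large $N$.*

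For $\theta=0$, this is the usual conjecture that polynomial-time refutation needs about $N^{k/2}$ equations (see [22]). For $\theta>0$, it says that the trade-off of [13] is optimal. The hypothesis is unproved, but the corresponding lower bounds are known for sum-of-squares refutations [23].

**Corollary 2** *Let $k=\nu+1\ge3$ and assume $\mathrm X(k,\theta)$. Fix $\epsilon>0$ and a rational $a\ge1$, and let $r=\lceil\gamma^\theta\rceil$ and $n=\lceil\gamma^a\rceil$. No algorithm for the problem (20) with running time $(n\gamma^r)^{O(1)}$ has regret at most*

$$\gamma^{-\epsilon}\min\Big\{n,\ \sqrt{n\,d_k(\gamma,r)}\Big\}$$

*for all large $\gamma$.*

*Proof:* We have $d_k(\gamma,r)=\Theta(\gamma^{c^*})$. Put $c_0=\min\{a,c^*\}$, choose a positive $c\in(c_0-\epsilon,c_0)$, and let $m=\lfloor\gamma^c\rfloor$. The displayed regret is $O(\gamma^{(a+c_0)/2-\epsilon})=o(\sqrt{nm})$, and $m=o(n)$. For all large $\gamma$, Theorem 5 then provides a test that contradicts the hypothesis. $\square$

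**Discussion.** Under the hypothesis, Theorem 3 and Corollary 2 identify the exponent of the best worst-case regret, for each of these time budgets and each polynomial horizon. The loss (20) has order $k$, and can be regarded as having any memory $\nu\ge k-1$. Hence, for $k\ge3$, the number of observations that Theorem 4 needs to make the normalized regret small also has the optimal exponent. Corollary 1 shows that the converse requires a growing alphabet.

The analogy with Markov decision processes in [2] suggests the larger reference class $b_t=g(s_t,b_{t-1})$. Such strategies can compute parities, a source of hardness also exploited in [24]. Add to the states and observations of (20) a flag that marks the first variable of each frame. A strategy in the larger class can then accumulate the parity of the frame in its last action. With the loss $(1-yb_t)/2$, the proof of Theorem 5 applies with that action in place of $\varpi$, and it applies for every $k$. Take $k>2a$ and $m=\lfloor n/(k+1)\rfloor$. Under $\mathrm X(k,0)$, no polynomial-time algorithm has regret $o(n)$ against this class at $n=\lceil\gamma^a\rceil$. In this sense, memory in the reference strategy is more expensive than memory in the loss.

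Two questions remain open. We do not know whether the exponent $1/3$ in Theorem 4 can be raised to $1/2$ when $k<\nu+1$. Also, for even $\nu$, the degree of the polynomial in our running time grows exponentially with $\nu$, and a much faster implementation may exist.
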